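\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\erand}{\epsilon_{\mathrm{rand}}}
\newcommand{\edet}{\epsilon_{\mathrm{det}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Many Functions Does a First Order Lower Bound Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the first order oracle complexity of minimizing a convex Lipschitz function from a known family of $M$ functions. Deterministic and randomized algorithms have different rates, and a hard distribution for the classical $\Omega(1/\epsilon^2)$ bound must have $\Omega(1/\epsilon^2)$ bits of entropy. For smooth functions the complexity is $\Theta(\min\{\log M,\epsilon^{-1/2}\})$.
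\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\R^d:\norm{x}\le B} f(x)
\end{equation}
when the convex, $L$-Lipschitz function $f:\R^d\to\R$ is known to belong to a finite family $\F$. Each member of $\F$ comes with a fixed oracle, which answers a query $x$ with $f(x)$ and one subgradient $g\in\partial f(x)$. The algorithm knows the family and its oracles, but not which member it faces. It makes $T$ adaptive queries in the ball and outputs a point $\hat x$ of the ball, whose suboptimality we call the error. Norms are Euclidean, logarithms are natural, and neither the dimension nor the computation is restricted. Let $\edet(M,T)$ be the supremum, over families of at most $M$ functions, of the best worst-case error of a deterministic algorithm. Define $\erand(M,T)$ in the same way for the expected error of randomized algorithms.

On the class of all convex Lipschitz functions the optimal error is $\Theta(LB/\sqrt T)$, with or without randomization \cite{NY}. Woodworth and Srebro \cite{WS} prove the randomized lower bound by applying Yao's principle to the functions
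\begin{equation}\label{eq:ws}
\max_{j\le k}\,(\inner{x}{v_j}-jc)
\end{equation}
with uniformly random orthonormal $v_j$. Such a proof allows the algorithm to know the hard family, which here is a continuum. Families of $2^{O(T)}$ functions give the same bound \cite{BGP,GKNS}. How large must a hard family be, and what can a smaller one force? We have not found this question in the literature. Counting does not settle it, since one response may identify $f$ but may also exclude only one candidate.

The closest results concern feasible sets much smaller than the ball. Bullins et al.\ \cite{BGMM} obtain error $\widetilde O(1/T)$ for Euclidean Lipschitz functions on the $\ell_1$ ball. Mart\'inez-Rubio and Guzm\'an \cite{MG} and Loginov et al.\ \cite{Loginov} attain this rate by querying Steiner points, following \cite{BKLLS}. Applied to the convex hull of our $M$ minimizers, the Steiner point argument gives error $O(LB\sqrt{\log M\log T}/T)$. We improve on this bound for both kinds of algorithm, by different amounts, and prove matching lower bounds:

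\begin{theorem}\label{thm:rand}
For all $T\ge1$ and $M\ge4T$,
\[
\erand(M,T)=\Theta\left(\frac{LB}{T}\sqrt{\min\left\{T,\ \frac{\log M}{\log(2+T/\log M)}\right\}}\right).
\]
Moreover, for any distribution of Shannon entropy $H$ on a finite family, some deterministic algorithm has average error at most $2LB\sqrt H/T$.
\end{theorem}

\begin{theorem}\label{thm:det}
For all $T\ge1$ and $M\ge4T$,
\[
\edet(M,T)=\Theta\left(\frac{LB}{T}\sqrt{\min\left\{T,\ \log\frac MT\right\}}\right).
\]
\end{theorem}

Both lower bounds hold in dimension at most $9T$. Some condition like $M\ge4T$ is needed, because $M-1$ queries identify $f$.

The idea behind Theorem~\ref{thm:rand} is to query the posterior mean of the minimizer. If this point is bad, the response must move it. Since the posterior mean is a martingale, its movement under the most likely response is balanced by its movement under the other responses, and those use up entropy. For Theorem~\ref{thm:det} we use a center of gravity method \cite{Levin} with the deep cuts of \cite{Loginov,MG}, but replace volume by the Wills functional (see \cite{Vitale}). This method needs only a set containing a minimizer. On the unit $\ell_1$ ball of $\R^d$ with $d\ge T$ it has error $O(L\sqrt{\log(2d/T)}/T)$, compared with $O(L\sqrt{\log d\log T}/T)$ in \cite{Loginov}.

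The small hard families depend on the oracle revealing only one subgradient at a kink. Without this restriction the answer is different:

\begin{theorem}\label{thm:smooth}
Suppose the oracle returns $f(x)$ and the whole set $\partial f(x)$. Then any family of $M$ convex functions can be minimized exactly and deterministically with at most $\log_2M$ queries. Conversely, for every $T\ge1$ there are families of $2^{O(T)}$ convex functions on which every randomized algorithm making $T$ queries has worst-case expected error
\begin{enumerate}
\item[(a)] $\Omega(LB/\sqrt T)$, with all members $L$-Lipschitz;
\item[(b)] $\Omega(\beta B^2/T^2)$, with all members having $\beta$-Lipschitz gradients.
\end{enumerate}
\end{theorem}

Together with acceleration \cite{Nesterov}, this shows that smooth families have query complexity $\Theta(\min\{\log M,\sqrt{\beta B^2/\epsilon}\})$, once this quantity exceeds an absolute constant. For the lower bounds we modify \eqref{eq:ws} so that each new direction has only twelve possible values. Such a direction is easy to guess, so we instead make it unlikely that guessing advances the algorithm by many directions at once. This construction uses dimension exponential in $T$, and we do not know whether polynomial dimension suffices.

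Thus the conclusion of \cite{NY,WS} that randomization does not help depends on the size of the class. For $T\ge4$ and $T^2\le M\le e^T$, the ratio $\edet/\erand$ has order $\sqrt{\log(2+T/\log M)}$, which is bounded only when $M$ is exponential in $T$. For example, let $L=B=1$ and let $M\ge\epsilon^{-2}$ be polynomial in $1/\epsilon$. Reaching error $\epsilon$ then takes $\Theta(1/\epsilon)$ randomized queries, $\Theta(\sqrt{\log(1/\epsilon)}/\epsilon)$ deterministic queries, or $\Theta(\log(1/\epsilon))$ queries that return the whole subdifferential.

\section{Proof of Theorem \ref{thm:rand}}

By rescaling, we take $L=B=\beta=1$ in all proofs. For each $f\in\F$ fix a minimizer $u_f$ over the unit ball.

We begin with the upper bounds. Draw $f$ from a distribution $\mu$ of entropy $H$, and let $\Hist_t$ be the $\sigma$-field generated by the first $t$ responses. Set
\[
x^{(t)}=\E[u_f\mid\Hist_{t-1}],\qquad t=1,\dots,T+1.
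\]
The algorithm queries $x^{(1)},\dots,x^{(T)}$, receives subgradients $g^{(t)}$, and outputs the query of smallest value. Its error is $\min_{t\le T}\delta_t$, where $\delta_t=f(x^{(t)})-f(u_f)\ge0$.

Given $\Hist_{t-1}$, fix a most likely response to $x^{(t)}$, and let $D_t$ be the event that the actual response differs from it. Write
\[
p_t=\Prob[D_t\mid\Hist_{t-1}],\qquad \Delta_t=x^{(t)}-x^{(t+1)},\qquad \nu_t=\E[\norm{\Delta_t}^2\mid\Hist_{t-1}],
\]
and let $h_t$ be the entropy of the conditional distribution of the $t$th response. The $\Delta_t$ are the differences of a martingale in the unit ball, and the responses are functions of $f$. Orthogonality and the chain rule for entropy therefore give
\begin{equation}\label{eq:budgets}
\E\sum_{t=1}^T\nu_t\le1,\qquad \E\sum_{t=1}^Th_t\le H.
\end{equation}
Every response has conditional probability at most $1-p_t$, and those in $D_t$ have conditional probability at most $p_t$. Hence
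\begin{equation}\label{eq:entropy}
h_t\ge\log\frac1{1-p_t}\ge p_t,\qquad h_t\ge p_t\log\frac1{p_t}.
\end{equation}
The error of a query is controlled by $p_t$ and $\nu_t$ together:

\begin{lemma}\label{lem:step}
Each of $\E[\delta_t\ind_{D_t}\mid\Hist_{t-1}]$ and $\E[\delta_t\ind_{D_t^c}\mid\Hist_{t-1}]$ is at most $\sqrt{p_t\nu_t}$.
\end{lemma}
\begin{proof}
Convexity gives $\delta_t\le\inner{g^{(t)}}{x^{(t)}-u_f}$, so $\E[\delta_t\mid\Hist_t]\le\inner{g^{(t)}}{\Delta_t}$. Since $D_t\in\Hist_t$ and $\norm{g^{(t)}}\le1$, the Cauchy--Schwarz inequality yields
\[
\E[\delta_t\ind_{D_t}\mid\Hist_{t-1}]\le\E[\norm{\Delta_t}\ind_{D_t}\mid\Hist_{t-1}]\le\sqrt{p_t\nu_t}.
\]
On $D_t^c$ the subgradient equals an $\Hist_{t-1}$-measurable vector $\bar g$ of norm at most one. Because $\E[\Delta_t\mid\Hist_{t-1}]=0$,
\[
\E[\delta_t\ind_{D_t^c}\mid\Hist_{t-1}]
\le\inner{\bar g}{\E[\Delta_t\ind_{D_t^c}\mid\Hist_{t-1}]}
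=-\inner{\bar g}{\E[\Delta_t\ind_{D_t}\mid\Hist_{t-1}]}
\le\sqrt{p_t\nu_t}.\qedhere
\]
\end{proof}

Summing over $t$ and using Cauchy--Schwarz, \eqref{eq:budgets} and \eqref{eq:entropy},
\begin{equation}\label{eq:H}
T\,\E\min_t\delta_t\le2\,\E\sum_t\sqrt{p_t\nu_t}\le2\sqrt H.
\end{equation}
This is the last claim of the theorem. Since $\F$ is finite, the minimax theorem converts any bound that can be achieved against every distribution on $\F$ into a bound on the randomized minimax error. In particular $\erand(M,T)\le2\sqrt{\log M}/T$. To do better, we discard the rounds whose response was hard to predict.

\begin{lemma}\label{lem:quiet}
If $M\ge2$ and $T\ge16\log M$, then
\[
\erand(M,T)\le\frac4T\sqrt{\frac{\log M}{\log(T/(4\log M))}}.
\]
\end{lemma}
\begin{proof}
Given a distribution $\mu_0$ on $\F$, run the algorithm above with $\mu$ equal to the average of $\mu_0$ and the uniform distribution. Every member then has mass at least $1/(2M)\ge M^{-2}$. Put $\theta=4\log M/T\le1/4$, and call round $t$ \emph{quiet} if $p_t\le\theta$ and $D_t$ does not occur.

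In any other round, the observed response has conditional probability at most $1-\theta$. Indeed, this probability is at most $1-p_t$ if $p_t>\theta$, and at most $\theta$ otherwise. The product of the conditional probabilities of all observed responses is the mass of the members consistent with them, which is at least $M^{-2}$. So on every run at most $2\log M/\theta=T/2$ rounds fail to be quiet. By Lemma~\ref{lem:step}, \eqref{eq:budgets} and the second bound in \eqref{eq:entropy},
\[
\frac T2\,\E\min_t\delta_t
\le\E\sum_t\ind_{\{p_t\le\theta\}}\sqrt{p_t\nu_t}
\le\Big(\E\sum_t\ind_{\{p_t\le\theta\}}\,p_t\Big)^{1/2}
\le\sqrt{\frac{\log M}{\log(1/\theta)}}.
\]
As $\mu_0\le2\mu$, the average error under $\mu_0$ is at most twice that under $\mu$. The minimax theorem gives the claim.
\end{proof}

Let $\rho=T/\log M$. For $\rho\ge16$, Lemma~\ref{lem:quiet} gives the upper bound of the theorem. For $\rho<16$ the factor $\log(2+\rho)$ is bounded, and we take the better of \eqref{eq:H} and the $O(1/\sqrt T)$ error of the subgradient method.

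For the lower bound we delete one vertex from each of $s$ orthogonal simplices. A simplex with a missing vertex also appears in \cite{BGMM}, as a hard case for approximating a mean by a convex hull of samples. For $s\ge1$ and $n\ge2$, define in $\R^{s\times n}$
\[
v_{b,j}=e_{b,j}-\frac1n\sum_{i=1}^ne_{b,i},\qquad
f_z(x)=\max_{b\in[s],\ j\ne z_b}\inner{x}{v_{b,j}},\qquad z\in[n]^s.
\]
These $n^s$ functions are convex and $1$-Lipschitz. The oracle returns the maximizing vector with lexicographically smallest index. At the unit vector $s^{-1/2}\sum_be_{b,z_b}$ the value of $f_z$ is $-1/(n\sqrt s)$, but negative values are hard to find:

\begin{lemma}\label{lem:count}
A deterministic algorithm making $T$ queries achieves $f_z(\hat x)<0$ for at most $\binom{T+s}{s}$ values of $z$.
\end{lemma}
\begin{proof}
Call a pair $(b,j)$ absent if $j=z_b$, and present otherwise. To answer a query $x$, scan all pairs in decreasing order of $\inner{x}{v_{b,j}}$, breaking ties lexicographically. Test the status of each pair not tested before, and stop at the first present pair. Perform one more scan at $\hat x$. The tests form a deterministic binary decision tree, and each scan produces at most one outcome ``present''.

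Since $\sum_jv_{b,j}=0$, each block $b$ has a pair with $\inner{\hat x}{v_{b,j}}\ge0$. If $f_z(\hat x)<0$, this pair is absent and precedes all present pairs in the last scan. Thus all $s$ absent pairs are found after at most $T$ outcomes ``present''. The string of outcomes up to the $s$th ``absent'' determines $z$, and there are $\sum_{i=0}^T\binom{i+s-1}{s-1}=\binom{T+s}{s}$ such strings.
\end{proof}

Take $z$ uniform. With $s=1$ and $n=4T\le M$, the probability of a negative value is at most $1/2$. Averaging over the algorithm's random choices gives $\erand(M,T)\ge1/(8T)$. With $2\le s\le T$ and $n=\lceil8T/s\rceil\le9T/s$, that probability is at most $(2eT/(sn))^s\le(e/4)^s\le1/2$. Hence
\begin{equation}\label{eq:randlb}
\erand(M,T)\ge\frac{\sqrt s}{18T}\qquad\text{whenever }2\le s\le T\text{ and }s\log\frac{9T}s\le\log M.
\end{equation}

It remains to choose $s$. Let $\ell=\log(2+\rho)$, $s_0=\log M/(10\ell)$ and $s=\lfloor\min\{T,s_0\}\rfloor$. If $s\le1$, the bound $1/(8T)$ already has the required order. Otherwise we use that $s\log(9T/s)$ increases on $(0,T]$. If $s_0\le T$, it is at most $s_0\log(90\rho\ell)\le\log M$, because $90\rho\ell\le(2+\rho)^9$. If $s_0>T$, it is at most $T\log9\le10T\log2\le\log M$. So \eqref{eq:randlb} applies, which proves Theorem~\ref{thm:rand}.

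\section{Proof of Theorem \ref{thm:det}}

For a nonempty compact convex set $K\subset\R^d$, let $\Pi_K$ be the projection onto $K$, and define
\[
\phi_K(x)=\tfrac12\norm{x-\Pi_Kx}^2,\qquad W(K)=(2\pi)^{-d/2}\int e^{-\phi_K(x)}\,dx.
\]
Up to a rescaling of $K$, this is the Wills functional. It is monotone under inclusion and equals one on singletons, so $W(K)\ge1$. The function $\phi_K$ is convex, with $1$-Lipschitz gradient $x-\Pi_Kx$. Let $\zeta(K)$ be the mean of the log-concave density proportional to $e^{-\phi_K}$. A cut of constant depth at $\zeta(K)$ reduces $W$ by a constant factor, in any dimension:

\begin{lemma}\label{lem:cut}
The point $\zeta=\zeta(K)$ lies in $K$. If $\norm g\le1$ and $K'=\{u\in K:\inner{g}{\zeta-u}\ge5\}$ is nonempty, then $W(K')<e^{-1/5}W(K)$.
\end{lemma}
\begin{proof}
Let $X$ have density proportional to $e^{-\phi_K}$, and let $R=X-\Pi_KX=\nabla\phi_K(X)$. The density has Gaussian tails and $\nabla\phi_K$ is Lipschitz, so integration by parts gives
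\[
\E R=0,\qquad \E\inner gR^2=\E\inner{g}{\nabla^2\phi_K(X)\,g}\le1.
\]
In particular $\zeta=\E\,\Pi_KX\in K$.

Gr\"unbaum's inequality for log-concave densities \cite{LV} states that a closed halfspace containing the mean has probability at least $1/e$. Combining it with Chebyshev's inequality, we have both $\inner{g}{X-\zeta}\ge0$ and $\inner gR\le3$ with probability at least $1/e-1/9>1/4$. On this event every $u\in K'$ satisfies
\[
\norm{\Pi_KX-u}\ge\inner{g}{\Pi_KX-u}=\inner{g}{X-\zeta}-\inner gR+\inner{g}{\zeta-u}\ge2.
\]
As $u\in K$, we also have $\norm{X-u}^2\ge\norm R^2+\norm{\Pi_KX-u}^2$. Thus $\phi_{K'}(X)\ge\phi_K(X)+2$ on this event, while $\phi_{K'}\ge\phi_K$ everywhere. Therefore
\[
\frac{W(K')}{W(K)}=\E\,e^{\phi_K(X)-\phi_{K'}(X)}\le\frac34+\frac{e^{-2}}4<e^{-1/5}.\qedhere
\]
\end{proof}

We bound the initial value of $W$ by duality, as is done for the volume of polytopes with few vertices \cite{BallPajor,Gluskin}.

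\begin{lemma}\label{lem:polytope}
Let $K=\mathrm{conv}\{\pm u_1,\dots,\pm u_M\}$ with all $\norm{u_i}\le1$. If $\lambda,a>0$ and $e^{-a^2/2}\le1/2$, then
\[
\log W(\lambda K)\le\lambda a+2Me^{-a^2/2}.
\]
\end{lemma}
\begin{proof}
The functional Santal\'o inequality \cite{AKM,Ball} states that $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^d$ for every even convex $\phi$ with $0<\int e^{-\phi}<\infty$, where $\phi^*$ is the convex conjugate. Here $\phi_{\lambda K}^*(y)=\frac12\norm y^2+\lambda\max_i|\inner{y}{u_i}|$. So for a standard Gaussian vector $G$,
\[
\frac1{W(\lambda K)}\ge\E\exp\Big(-\lambda\max_i|\inner{G}{u_i}|\Big)\ge e^{-\lambda a}\,\Prob\Big[\max_i|\inner{G}{u_i}|\le a\Big].
\]
By \v{S}id\'ak's inequality \cite{Sidak}, the last probability is at least $\prod_i\Prob[|\inner{G}{u_i}|\le a]$. This product is at least $(1-e^{-a^2/2})^M\ge\exp(-2Me^{-a^2/2})$.
\end{proof}

Take $K=\mathrm{conv}\{\pm u_f:f\in\F\}$, $a=\sqrt{2\log(20M/T)}$ and $\lambda=T/(10a)$. Lemma~\ref{lem:polytope} gives $\log W(\lambda K)\le T/5$. Starting from $K_0=\lambda K$, the algorithm queries $x^{(t)}=\zeta(K_{t-1})/\lambda\in K$ and sets
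\[
K_t=\left\{u\in K_{t-1}:\inner{g^{(t)}}{\zeta(K_{t-1})-u}\ge5\right\}.
\]
It stops after $T$ queries or when $K_t$ is empty, and outputs its best query. Suppose every query has error at least $5/\lambda$. By convexity $\lambda u_f$ then belongs to every $K_t$, and Lemma~\ref{lem:cut} gives the contradiction $1\le W(K_T)<e^{-T/5}W(K_0)\le1$. Consequently the error is less than
\begin{equation}\label{eq:detub}
\frac5\lambda=\frac{50\sqrt{2\log(20M/T)}}T.
\end{equation}
Together with the subgradient method, this proves the upper bound.

The argument used only that $K$ contains a minimizer. Taking $u_i=e_i$ gives the bound for the $\ell_1$ ball stated in the introduction. For an arbitrary compact convex feasible set $K$, we may replace Lemma~\ref{lem:polytope} by McMullen's inequality $\log W(\lambda K)\le\lambda w(K)$, where $w(K)=\E\max_{u\in K}\inner Gu$ \cite{McMullen,Vitale}. The error is then at most $25\,w(K)/T$.

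For the lower bound we delete $r$ vertices from one simplex. Against a deterministic algorithm it is enough that one admissible deletion goes unnoticed, which permits a smaller family.

\begin{lemma}\label{lem:detlb}
For every integer $1\le r\le T$, we have $\edet(4^rT,T)\ge\sqrt r/(4T)$.
\end{lemma}
\begin{proof}
Let $m=\lceil(T+1)/r\rceil$ and $n=2rm\le4T$, and split $[n]$ into $m$ groups of size $2r$. In $\R^n$ put $v_j=e_j-\frac1n\sum_ie_i$ and $f_S(x)=\max_{j\notin S}\inner{x}{v_j}$. The oracle returns the maximizing vector of smallest index. The family consists of those $f_S$ for which $S$ is an $r$-element subset of a single group. Its size is $m\binom{2r}r\le2T\cdot4^r/2=4^rT$.

Run the algorithm against $f_\emptyset$, extending it arbitrarily if necessary. Let $I$ contain the smallest maximizing index at each query and at the output. As $|I|\le T+1\le rm$, some group contains at most $r$ elements of $I$, and hence contains an $r$-element set $S$ disjoint from $I$. The function $f_S$ gives the same responses as $f_\emptyset$. Also $f_S(\hat x)=f_\emptyset(\hat x)\ge0$, since $\sum_jv_j=0$. But $f_S$ equals $-\sqrt r/n$ at the unit vector $r^{-1/2}\sum_{j\in S}e_j$.
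\end{proof}

Choosing $r=\min\{T,\lfloor\log_4(M/T)\rfloor\}\ge1$ proves Theorem~\ref{thm:det}.

\section{Proof of Theorem \ref{thm:smooth}}

The upper bound combines halving \cite{Littlestone} with a fixed point theorem.

\begin{lemma}\label{lem:halve}
For any finite family of convex functions $\R^d\to\R$, there is a point $x$ of the unit ball with the following property. Each response $(f(x),\partial f(x))$ either shows that $x$ is optimal or is shared by at most half of the family.
\end{lemma}
\begin{proof}
We may assume that at every $x$ in the ball some response is shared by a strict majority, since otherwise we are done. Let $A(x)$ be the subdifferential in that response. These sets are nonempty, compact and convex, and they lie in a common closed ball.

The map $A$ has closed graph. Indeed, let $x_i\to x$ and $g_i\to g$ with $g_i\in A(x_i)$. The majorities at $x_i$ and at $x$ have a common member, which along a subsequence is the same function $f$. Thus $g\in\partial f(x)=A(x)$.

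Let $\Pi$ project onto the unit ball. Kakutani's theorem, applied to $(x,g)\mapsto\{\Pi(x-g)\}\times A(x)$, gives $x$ and $g\in A(x)$ with $x=\Pi(x-g)$. This says that $\inner{g}{y-x}\ge0$ for all $y$ in the ball, so the majority response shows that $x$ is optimal.
\end{proof}

Apply Lemma~\ref{lem:halve} repeatedly to the members consistent with the responses so far. Within $\log_2M$ queries, either an optimal point is found or only one member remains.

For the lower bounds let $k=9(T+1)$ and $c=1/(8k^{3/2})$. Index the coordinates by the nonempty words of length at most $k$ over six letters, and set $x_a=0$ for longer words $a$. Define
\[
\psi_a(x)=\sum_{b\text{ a proper extension of }a}3^{-(|b|-|a|)}\,|x_b|.
\]
Draw an infinite word with independent uniform letters, and let $\omega_j$ be its prefix of length $j$. Independently draw uniform signs $\sigma_1,\sigma_2,\dots$, and let $\G_j$ be the $\sigma$-field generated by $\omega_j$ and $\sigma_1,\dots,\sigma_j$. Put
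\[
Y_j(x)=\sigma_jx_{\omega_j}+\psi_{\omega_j}(x),\qquad
f_m(x)=\max_{1\le j\le\min\{m,k\}}\big(Y_j(x)-jc\big),\qquad f=f_k.
\]
This is \eqref{eq:ws} with $v_j=\sigma_je_{\omega_j}$ and an added term that shields the later directions, in the spirit of the wall function of \cite{BJLLS}. There are at most $12^k$ possible functions $f$, and $f_m$ is $\G_m$-measurable. Each $Y_j$ is convex, with Lipschitz constant at most $(\sum_{r\ge0}6^r9^{-r})^{1/2}<2$. At the unit vector $u=-k^{-1/2}\sum_{j\le k}\sigma_je_{\omega_j}$,
\begin{equation}\label{eq:opt}
f(u)\le\frac1{\sqrt k}\Big(-1+\sum_{r\ge1}3^{-r}\Big)=-\frac1{2\sqrt k}.
\end{equation}
The added terms make it exponentially unlikely that a guess reaches far ahead:

\begin{lemma}\label{lem:record}
Let $i\ge0$ and $r\ge1$, and let $x$ be $\G_i$-measurable. Then
\[
\Prob\big[Y_{i+r}(x)>Y_j(x)\text{ for all }i<j<i+r\ \big|\ \G_i\big]\le(r+1)2^{-r}.
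\]
\end{lemma}
\begin{proof}
Condition on $\G_i$, and let $N_j=|x_{\omega_j}|+\psi_{\omega_j}(x)\ge Y_j(x)$. The sum of $|x_b|+\psi_b(x)$ over the six one-letter extensions $b$ of a word $a$ is $3\psi_a(x)$. Hence $\E[N_{j+1}\mid\G_j]\le N_j/2$ for $j>i$.

Let $\tau$ be the first $j>i$ with $\sigma_j=\mathrm{sign}(x_{\omega_j})$, where $\mathrm{sign}(0)=1$. Then $Y_\tau(x)=N_\tau$, and the event $\{\tau=i+q\}\in\G_{i+q}$ has probability $2^{-q}$. If it occurs with $q<r$, the event in the lemma requires $N_{i+r}>N_{i+q}$. Given $\G_{i+q}$, this has probability at most $2^{-(r-q)}$ by Markov's inequality, and probability zero if $N_{i+q}=0$. Adding $\Prob[\tau\ge i+r]=2^{-(r-1)}$ gives the total $(r-1)2^{-r}+2^{-(r-1)}=(r+1)2^{-r}$.
\end{proof}

To treat (a) and (b) together, we strengthen the oracle so that it reveals $f$ on the closed ball of radius $c/4$ around the query.

\begin{lemma}\label{lem:chain}
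For any deterministic algorithm making $T$ queries to this oracle, $\Prob[f(\hat x)\ge-kc]\ge1/2$.
\end{lemma}
\begin{proof}
Write $x^{(T+1)}=\hat x$. Let $J_0=0$, and let $J_t$ be the smallest maximizer of $Y_j(x^{(t)})$ over $j>J_{t-1}$. Since $Y_j=0$ for $j>k$, this maximizer exists and $Y_{J_t}(x^{(t)})\ge0$. For $j>J_t$ and $\norm{y-x^{(t)}}\le c/4$,
\[
Y_j(y)-jc\le Y_j(x^{(t)})+\frac c2-jc\le Y_{J_t}(x^{(t)})-\frac c2-J_tc\le Y_{J_t}(y)-J_tc.
\]
So $f$ and $f_{J_t}$ give the same response at $x^{(t)}$.

The $J_t$ need not be stopping times, so we sum over their possible values. Fix $0=j_0<j_1<\dots<j_{T+1}$ and put $r_t=j_t-j_{t-1}$. Let $y^{(1)},\dots,y^{(T+1)}$ be the points the algorithm produces when its $t$th query is answered using $f_{j_t}$, extending it arbitrarily to inconsistent responses. Then $y^{(t)}$ is $\G_{j_{t-1}}$-measurable, and
\[
E_t=\left\{Y_{j_t}(y^{(t)})>Y_j(y^{(t)})\text{ for all }j_{t-1}<j<j_t\right\}\in\G_{j_t}.
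\]
If $J_t=j_t$ for all $t$, then $y^{(t)}=x^{(t)}$ by induction, and every $E_t$ occurs. By Lemma~\ref{lem:record} and successive conditioning, this has probability at most $\prod_t(r_t+1)2^{-r_t}$. Therefore
\[
\E\,(3/2)^{J_{T+1}}\le\Big(\sum_{r\ge1}(r+1)(3/4)^r\Big)^{T+1}=15^{T+1}.
\]
Since $(3/2)^9>30$, Markov's inequality gives $\Prob[J_{T+1}>k]\le1/2$. When $J_{T+1}\le k$, we have $f(\hat x)\ge Y_{J_{T+1}}(\hat x)-kc\ge-kc$.
\end{proof}

The stronger oracle determines $f(x)$ and $\partial f(x)$. By Lemma~\ref{lem:chain} and \eqref{eq:opt}, we have $f(\hat x)-f(u)\ge3/(8\sqrt k)$ with probability at least $1/2$. The average error on the $1$-Lipschitz functions $f/2$ is thus at least $3/(32\sqrt k)$.

For (b) we smooth locally, as in \cite{GN}. With $\eta=c/8$, let
\[
\tilde f(x)=\min_y\Big(f(y)+\frac1{2\eta}\norm{x-y}^2\Big).
\]
Since $f$ is $2$-Lipschitz, $f-2\eta\le\tilde f\le f$, and the minimizing $y$ lies within $2\eta=c/4$ of $x$. The stronger oracle therefore also determines $\tilde f(x)$ and $\nabla\tilde f(x)=(x-y)/\eta$. With probability at least $1/2$,
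\[
\tilde f(\hat x)-\tilde f(u)\ge\frac3{8\sqrt k}-\frac c4\ge\frac1{4\sqrt k}.
\]
The functions $\eta\tilde f$ are convex with $1$-Lipschitz gradients, and the average error on them is at least $\eta/(8\sqrt k)=1/(512k^2)$. Both bounds extend to randomized algorithms by averaging over their random choices, which proves Theorem~\ref{thm:smooth}.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AKM} S. Artstein-Avidan, B. Klartag, and V. Milman. The Santal\'o point of a function, and a functional form of the Santal\'o inequality. \emph{Mathematika}, 51, 2004.
\bibitem{Ball} K. Ball. \emph{Isometric problems in $\ell_p$ and sections of convex sets}. PhD thesis, University of Cambridge, 1986.
\bibitem{BallPajor} K. Ball and A. Pajor. Convex bodies with few faces. \emph{Proc. Amer. Math. Soc.}, 110, 1990.
\bibitem{BGP} G. Braun, C. Guzm\'an, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
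\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.
\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\bibitem{GKNS} A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. In \emph{ITCS}, 2021.
\bibitem{Gluskin} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sbornik}, 64, 1989.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
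\bibitem{Levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Doklady}, 6, 1965.
\bibitem{Littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem{MG} D. Mart\'inez-Rubio and C. Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{McMullen} P. McMullen. Inequalities between intrinsic volumes. \emph{Monatsh. Math.}, 111, 1991.
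\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Programming}, 103, 2005.
\bibitem{Sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 24, 1996.
\bibitem{WS} B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\end{thebibliography}
}

\end{document}
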